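\documentclass[a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Stable}{\textup{\textsc{Stable}}}
\newcommand{\MaxStable}{\textup{\textsc{Max-Stable}}}
\newcommand{\Net}{\textup{\textsc{Net}}}

\title{A Complexity Dichotomy for the Hospitals/Residents Problem\\ with Any Finite Set of Regional Stability Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many extensions of the Hospitals/Residents problem change the meaning of stability at a hospital or in a region.
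For one of them, strong stability under regional caps, Hamada and Miyazaki classified the existence problem by list lengths and region sizes.
In this paper, we classify it by the stability notion itself.
A \emph{rule} is any list of stable states of a region such that withdrawing an unsuccessful application preserves stability.
Like strong stability, a rule may allow several outcomes for the same applicants, or none.
Fix a finite set of rules, so that regions have bounded size.
Consider instances made of disjoint regions that obey these rules, arbitrary ordinary hospitals, and residents with strict preferences.
We prove that deciding whether a stable matching exists is either in P or NP-complete.
As soon as one instance is unsolvable, the problem is NP-complete unless one of five explicit conditions holds, and each condition yields a polynomial-time algorithm.
Under four of the five, a largest stable matching can be found in polynomial time; in all other cases this is NP-hard.
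We also give a rule for which a stable matching always exists but is PPAD-complete to find.
Finally, we treat strong stability for disjoint regions of any size, taken from a class closed under deletions and under lowering capacities and caps.
Existence is guaranteed if no region in the class has a preference cycle, and is NP-complete to decide otherwise.
\end{abstract}

\section{Introduction}

In the \emph{Hospitals/Residents problem} (HR), residents and hospitals rank each other, and each hospital has a capacity.
A matching is \emph{stable} if no resident and hospital would both gain by being matched together.
Such a matching always exists and is easy to compute~\cite{GS62}.

Applications often need more than capacities.
Motivated by the shortage of doctors in rural Japan, Kamada and Kojima~\cite{KK15} studied \emph{HR with regional caps} (HRRC), which limits the number of residents in each region, and introduced \emph{strong stability}.
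They found an instance with four agents, denoted $G_2$, that has no strongly stable matching.
Aziz, Baychkov and Bir\'o~\cite{ABB} proved that existence is NP-complete to decide.
Hamada and Miyazaki~\cite{HM21} then determined the complexity for all bounds on list lengths and region sizes.
Their classification has a clear pattern.
Every hardness proof is built around $G_2$, and in every tractable case either a solution always exists or the copies of $G_2$ are cut off from the rest of the instance.

A small unsolvable instance is accompanied by NP-completeness in many other models, such as couples~\cite{Ron90}, residents with sizes~\cite{MM10}, classifications~\cite{Hua10}, and lower or common quotas~\cite{BFIM10}.
Each model has needed its own reduction.
There are also exceptions.
Stable roommates~\cite{Irv85}, lower quotas of at most two~\cite{BH20}, and envy-free matchings with lower quotas~\cite{Yok20} all have unsolvable instances and polynomial-time algorithms.
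This suggests a general question: \emph{for which stability notions does one unsolvable instance imply NP-completeness?}

An answer that includes strong stability cannot assume that a region has a choice function.
The region of $G_2$ has two stable outcomes when its residents apply only to their first choices, and no stable outcome when they apply everywhere.
Ties and hard lower quotas cause the same two effects.
We therefore allow a region to declare any set of its states stable, provided that withdrawing an unsuccessful application does not destroy stability.
We call such a set a \emph{rule}.

\subsection{Our Contributions}

Let $\Gamma$ be a finite set of rules.
A \emph{$\Gamma$-instance} has residents with strict preferences, ordinary hospitals as in HR, and disjoint regions, each of which obeys a rule in $\Gamma$.
Definition~\ref{def:tame} gives five conditions (T1)--(T5) on $\Gamma$, which can be checked by inspecting finite tables.
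The first two are forms of substitutability.
The other three say that a change in the applications causes no larger change in the rejections, and add closure under AND, OR or majority in the cases of equality.
We prove the following.
\begin{itemize}
\item Deciding whether a $\Gamma$-instance has a stable matching is in P if every $\Gamma$-instance has one or if one of (T1)--(T5) holds. Otherwise it is NP-complete. (Theorem~\ref{thm:main})
\item A largest stable matching, if there is a stable matching at all, can be found in polynomial time under (T1), (T3), (T4) or (T5). Otherwise this is NP-hard. (Theorem~\ref{thm:max})
\item There is a rule for which every instance has a stable matching, but finding one is PPAD-complete. (Theorem~\ref{thm:ppad})
\end{itemize}
Thus hardness for a new stability notion of this kind requires no new reduction: one unsolvable instance and a finite check suffice.
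Under (T1)--(T5) our algorithms also find a stable matching.
The third result shows that guaranteed existence alone does not give such an algorithm, unless PPAD is tractable.

We then return to strong stability with disjoint regions, now of unbounded size.
\begin{itemize}
\item If no region contains a preference cycle, a strongly stable matching exists and can be found in polynomial time. (Theorem~\ref{thm:acyclic})
\item Let the regions come from a class closed under deleting agents and acceptable pairs and under lowering capacities and caps, and allow ordinary hospitals as well. If one member of the class has a preference cycle, existence is NP-complete. (Theorem~\ref{thm:cyclic})
\end{itemize}

We note two limits.
For a general $\Gamma$, we give no procedure that decides whether an unsolvable instance exists.
Also, our reductions use ordinary hospitals with lists of length three, so they do not reproduce the exact length thresholds of~\cite{HM21}.

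\subsection{Related Work}

The closest earlier work is the theory of \emph{network stability}.
Mayr and Subramanian~\cite{MS92} classified networks of Boolean functions in which values cannot be copied for free, and Subramanian~\cite{Sub94} expressed stable marriage and stable roommates as such networks.
Feder~\cite{Fed92,Fed95} solved networks of nonexpansive functions in polynomial time and showed that their solutions are closed under majority.
Feder, Megiddo and Plotkin~\cite{FMP00} applied linear programming to them.
We take the network viewpoint, the comparator and nonexpansiveness from these papers.
For rules that determine exactly one set of accepted residents for every set of applications, Theorem~\ref{thm:main} follows from their results and the translation in Section~\ref{sec:equiv}.
Our contribution concerns partial and many-valued rules.

Schaefer's dichotomy~\cite{Sch78} covers arbitrary Boolean relations, but lets a variable occur any number of times.
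Feder~\cite{Fed01} studied constraint systems with limited fanout.
For undirected constraints with both constants available, he reduced the classification to delta-matroids; see also~\cite{KKR}.
Our networks are directed, and we do not assume that an output can be forced to a constant.
We are not aware of an earlier classification that covers this setting.

Substitutable choice functions guarantee a stable matching by a monotone fixed-point argument~\cite{Fle03,HM05}, which we reuse for (T1) and (T2).
Bansal, Bhattacharya and Khare~\cite{BBK26} give sufficient conditions for existence with choice correspondences.
Kamada and Kojima~\cite{KK17} showed that only trivial constraints guarantee strong stability for all preferences, whereas Theorem~\ref{thm:acyclic} restricts the preferences.
Cs\'aji~\cite{Csa26} proved PPAD-completeness for several integral stable matching problems by a two-wire encoding of \textsc{Pure-Circuit}, and we use such an encoding in Theorem~\ref{thm:ppad}.

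\section{Preliminaries}

Vectors are compared coordinatewise, and $\wedge$, $\vee$ and the ternary majority $\maj$ act coordinatewise.
We write $\dist$ for Hamming distance and $\mathbf{1}\{\cdot\}$ for the truth value of a statement.

\subsection{Definitions for Stable Matching Problems}

An \emph{ordinary hospital} $h$ has a positive capacity $q(h)$ and a strict order on the residents who list it.
In a matching $M$, a pair $(r,h)$ is \emph{blocking} if $r$ prefers $h$ to $M(r)$, and $h$ has a free seat or prefers $r$ to one of its residents.
Residents prefer every entry of their lists to being unassigned.

A region has one \emph{slot} for each resident who may apply to it.
The \emph{positions} of the slot are the places that this resident may take in the region, numbered from best to worst.

\begin{definition}\label{def:rule}
A \emph{rule} has $k\ge1$ slots, where slot $i$ has $d_i\ge1$ positions.
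A \emph{state} is a pair $(\ell,Y)$ with $\ell\in\prod_i\{0,\dots,d_i\}$ and $Y\subseteq\{i:\ell_i\ge1\}$.
The rule specifies a nonempty set of \emph{admissible} states with the following property.
\begin{itemize}
\item[(W)] If $(\ell,Y)$ is admissible, $\ell'\le\ell$, and $\ell'_i=\ell_i$ for all $i\in Y$, then $(\ell',Y)$ is admissible.
\end{itemize}
\end{definition}

\begin{definition}
Let $\Gamma$ be a finite set of rules.
A \emph{$\Gamma$-instance} consists of residents, ordinary hospitals and regions.
Each region has a rule from $\Gamma$, and its slots belong to distinct residents.
A resident strictly orders some ordinary hospitals together with all positions of his or her slots, respecting the numbering within each slot.

A \emph{matching} $M$ gives each resident at most one entry of his or her list and respects the capacities of ordinary hospitals.
It puts each region in a state $(\ell,Y)$.
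Here $Y$ is the set of slots whose residents are assigned in the region, and $\ell_i$ is the number of positions of slot $i$ that its resident $r$ weakly prefers to $M(r)$.
The matching is \emph{stable} if no ordinary hospital is in a blocking pair and every region is in an admissible state.
\end{definition}

If $i\in Y$, the resident of slot $i$ holds position $\ell_i$.
A state therefore records both the assignment in the region and all wishes to move into or within it.
Property (W), a form of irrelevance of rejected contracts~\cite{AS13}, holds when stability means that the assignment is feasible and no pair or coalition of a prescribed kind blocks it.

$\Stable(\Gamma)$ asks whether a $\Gamma$-instance has a stable matching.
$\MaxStable(\Gamma)$ asks for a stable matching with as many assigned residents as possible, or a report that there is none.

\begin{example}\label{ex:hrrc}
In HRRC with disjoint regions (HRRCDR), a region is a set $E$ of hospitals with capacities and preference lists, and it may hold at most $c(E)$ residents.
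We take all caps to be positive, since a region with cap zero can be deleted.
A blocking pair $(r,h)$ is \emph{strong} if $h$ prefers $r$ to one of its residents or if moving $r$ to $h$ respects all caps.
A matching that respects the caps is \emph{strongly stable} if it has no strong blocking pair.

For a hospital in no region, every blocking pair is strong, so that hospital is ordinary.
For $h\in E$, whether $(r,h)$ is a strong blocking pair depends only on the state of $E$.
Hence each region defines a rule, whose positions are its acceptable pairs, and stability for these rules is strong stability.
A connected cluster of overlapping regions defines a rule in the same way.
\end{example}

\subsection{Gates and Networks}

A \emph{gate} is a nonempty relation $G\subseteq\{0,1\}^m\times\{0,1\}^n$, with $m\ge0$ \emph{input ports} and $n\ge0$ \emph{output ports}.
We write $G(x)=\{y:(x,y)\in G\}$, which may be empty or have several elements.
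The \emph{basic gates} are the two constants (no input, one output), the \emph{sink} (one unconstrained input, no output), and the \emph{comparator} $(x,y)\mapsto(x\wedge y,x\vee y)$.
A comparator and a sink give an AND or an OR.
The gate $\Test_b$ has one input, which must equal $b$, and no output.
It is not a basic gate.

A \emph{network} over a finite set $\cG$ of gates has nodes labelled by gates of $\cG$ or basic gates.
Each \emph{wire} joins an output port to an input port, and every port lies on exactly one wire.
Cycles are allowed.
A \emph{solution} gives each wire a Boolean value so that every node sees a tuple of its gate.
$\Net(\cG)$ asks whether a network has a solution.

A \emph{gadget} is defined like a network, except that some ports are left open.
It \emph{realizes} the relation formed by the values of its open ports over all its solutions.
Realizable gates may be used freely in reductions, since each such node can be replaced by a gadget of constant size.

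\begin{definition}\label{def:gate}
Fix a rule.
A set $Y$ is \emph{possible at} $\lambda\in\prod_i\{0,\dots,d_i\}$ if some admissible state $(\ell,Y)$ has $\ell_i\le\lambda_i$ for $i\in Y$ and $\ell_i=\lambda_i$ for $i\notin Y$.
We call this state a \emph{witness}.

The \emph{gate of the rule} has an input $u_{i,j}$ and an output $v_{i,j}$ for each position $j$ of each slot $i$.
Let $\lambda_i(u)$ be the number of leading ones of $(u_{i,1},\dots,u_{i,d_i})$, and put $u_{i,d_i+1}=0$.
The gate contains $(u,v)$ if, for some $Y$ possible at $\lambda(u)$,
\begin{equation}\label{eq:gate}
v_{i,j}=u_{i,j+1}\vee\mathbf{1}\{j=\lambda_i(u)\text{ and }i\notin Y\}\qquad\text{for all }i,j.
\end{equation}
We write $\cG(\Gamma)$ for the set of gates of the rules in $\Gamma$.
\end{definition}

Thus $Y$ is possible at $\lambda$ if the region can stably accept exactly $Y$ when the list of slot $i$ is cut after $\lambda_i$ positions.
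If every slot has one position, the gate simply relates the set of applicants to the possible sets of rejected applicants.

A gate is \emph{nonexpansive} if any two of its tuples $(x,y)$ and $(x',y')$ satisfy $\dist(y,y')\le\dist(x,x')$.
They form a \emph{tight pair} if equality holds.
Three pairwise tight tuples, not necessarily distinct, form a \emph{tight triple}.
The \emph{skew} of a triple is the number of output ports at which exactly one of its three tuples has value 1, minus the number of such input ports.
A tight triple of a gate in $\cG$ is \emph{closable} if its skew is zero, or if some gate in $\cG$ has a tight triple whose skew has the opposite sign.

\begin{definition}\label{def:tame}
A set $\cG$ of gates is \emph{tame} if it satisfies at least one of the following conditions.
\begin{itemize}
\item[(T1)] For all $G\in\cG$, $(x',y')\in G$ and $x\le x'$, the set $G(x)$ has a least element, and this element is at most $y'$.
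\item[(T2)] For all $G\in\cG$, $(x',y')\in G$ and $x\ge x'$, the set $G(x)$ has a greatest element, and this element is at least $y'$.
\item[(T3)] Every $G\in\cG$ is nonexpansive and contains $t\wedge t'$ for each of its tight pairs $t,t'$.
\item[(T4)] Every $G\in\cG$ is nonexpansive and contains $t\vee t'$ for each of its tight pairs $t,t'$.
\item[(T5)] Every $G\in\cG$ is nonexpansive and contains the majority of each of its closable tight triples.
\end{itemize}
We apply the same terms to $\Gamma$ when they hold for $\cG(\Gamma)$.
\end{definition}

\begin{example}
In these examples every slot has one position.
A substitutable choice function has a monotone rejection function, so it satisfies (T1) and (T2).
A hospital that may take any top segment of its applicants whose size lies between a lower and an upper quota, as in~\cite{Yok20}, satisfies (T2).
A hospital that opens exactly when both of its two residents apply has the gate $00\mapsto00$, $01\mapsto01$, $10\mapsto10$, $11\mapsto00$, which satisfies (T5).
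With three residents in place of two, $110\mapsto110$ and $111\mapsto000$ violate all five conditions.
This agrees with the boundary between lower quotas two and three~\cite{BFIM10,BH20}.
\end{example}

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] Adding the basic gates to $\cG$ affects none of (T1)--(T5). Adding $\Test_0$ makes (T2) false and affects none of the others.
\item[(ii)] A gadget made of nonexpansive gates realizes a nonexpansive relation.
\item[(iii)] In a tight triple of skew $\sigma$, the number of output ports with exactly two ones minus the number of such input ports is $-\sigma$.
\item[(iv)] Exchanging 0 and 1 in all gates preserves tameness and gives an equivalent problem $\Net$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The basic gates are total, monotone and nonexpansive.
A constant, a sink and $\Test_0$ have no tight pair of distinct tuples.
Pairwise tight tuples of the comparator cannot include both inputs $01$ and $10$.
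So they form a chain, and on this chain the outputs are a fixed permutation of the inputs.
A chain is closed under $\wedge$, $\vee$ and $\maj$, and all these skews are zero.
Finally, $\Test_0$ satisfies (T1) but not (T2).

(ii) For two solutions, add up input distance minus output distance over all nodes.
The sum is nonnegative, and the two ends of each wire cancel, leaving only the open ports.

(iii) The three pairwise distances on the inputs add up to twice the number of non-constant input ports, and likewise on the outputs.
By tightness there are equally many non-constant inputs and outputs.

(iv) The basic gates are preserved up to the order of ports.
Condition (T1) is exchanged with (T2), and (T3) with (T4).
Majority is self-dual, and by (iii) all skews of tight triples change sign, so (T5) is preserved.
\end{proof}

\subsection{SAT and Pure-Circuit}

We reduce from \textsc{3-SAT}, with exactly three literals per clause, and from \textsc{PPN-3-SAT}.
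In the latter, each clause has two or three literals, and each variable occurs twice positively and once negatively.
It is NP-complete~\cite[Section~4.2]{HM21}.
We also use the following fact: a system of Boolean constraints, given by tables, can be solved in polynomial time if all tables are closed under $\wedge$, all under $\vee$, or all under $\maj$.
These are the Horn, dual Horn and \textsc{2-SAT} cases of~\cite{Sch78}.

An instance of \textsc{Pure-Circuit} has variables with values in $\{0,1,\bot\}$, each of which is the output of exactly one NOR or PURIFY constraint.
NOR has two inputs and one output.
The output must be 1 if both inputs are 0, and must be 0 if some input is 1.
PURIFY has one input and two outputs.
At least one output must be in $\{0,1\}$, and if the input is in $\{0,1\}$ then both outputs must equal it.
Finding values that satisfy all constraints is PPAD-complete~\cite{DFHM22}.

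\section{Equivalence of Matching Instances and Networks}\label{sec:equiv}

We translate in both directions.
The idea of following a preference list by a path of wires is due to Subramanian~\cite{Sub94}.
Slots with several positions need additional care, and they are the reason for the shift of indices in~\eqref{eq:gate}.

\begin{lemma}\label{lem:tonet}
From a $\Gamma$-instance one can construct in polynomial time a network over $\cG(\Gamma)$, with a designated sink for each resident, such that stable matchings and solutions can be converted into each other in polynomial time.
In both conversions, a resident is unassigned if and only if his or her sink receives 1.
\end{lemma}

\begin{proof}
Create one node for each region.
For an ordinary hospital $h$ with list $r_1,\dots,r_m$, create a gadget with inputs $x_j$ and outputs
\[
y_j=x_j\wedge\mathbf{1}\{x_1+\dots+x_{j-1}\ge q(h)\}.
\]
To build it, take $\min(q(h),m)$ seat values, initially 0, and pass $x_1,x_2,\dots$ in turn along all the seats.
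Each meeting is a comparator whose OR is the new seat value and whose AND moves on.

Every entry of a resident's list now has an input port and an output port.
For a resident $r$ with list $e_1,\dots,e_n$, connect these ports in order by wires $w_0,\dots,w_n$.
The wire $w_0$ comes from the constant 1, the wire $w_t$ leaves $e_t$, and $w_n$ enters the sink of $r$.

Let $M$ be stable.
For $t\ge1$, set $w_t=1$ exactly when $r$ prefers $e_t$ to $M(r)$.
The input of an entry is then 1 exactly when $r$ weakly prefers it to $M(r)$.
By stability, each ordinary hospital holds the best residents with input 1, up to its capacity, so its gadget is satisfied.
At a region in state $(\ell,Y)$ we have $\lambda(u)=\ell$, and~\eqref{eq:gate} holds.

Conversely, take a solution, and fix a set $Y$ and a witness $(\ell,Y)$ at each region.
Say that a region \emph{accepts} the residents of its slots in $Y$, and that an ordinary hospital accepts those with input 1 and output 0.
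By~\eqref{eq:gate},
\[
\sum_j u_{i,j}-\sum_j v_{i,j}=\mathbf{1}\{i\in Y\}.
\]
Summing over the slots and ordinary hospitals of $r$ shows that $r$ is accepted exactly $w_0-w_n\le1$ times.

If all wires of $r$ have value 1, leave $r$ unassigned.
Otherwise let $w_t$ be the first wire with value 0.
If $e_t$ is an ordinary hospital, it accepts $r$, and we assign $r$ to it.
If $e_t$ is position $j$ of slot $i$, then $u_{i,1}=\dots=u_{i,j}=1$ and $v_{i,j}=0$.
Hence $\lambda_i(u)=j$ and $i\in Y$, and we assign $r$ to position $\ell_i\le j$.

In the resulting matching $M$, each accepted resident is assigned at the unique hospital or region that accepts him or her.
Moreover, every entry that $r$ prefers to $M(r)$ has input 1.
If this entry is an ordinary hospital, that hospital does not accept $r$, so it is full of better residents.
The state of a region in $M$ is $(\ell',Y)$, where $\ell'_i=\ell_i$ for $i\in Y$ and $\ell'_i\le\lambda_i(u)=\ell_i$ for $i\notin Y$.
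It is admissible by (W), so $M$ is stable.
\end{proof}

Let $d$ be the largest number of positions in a slot of a rule in $\Gamma$.
Call an instance \emph{short} if every ordinary hospital has capacity one and a list of length at most three, and every resident has a list of length at most $2d+1$.

\begin{lemma}\label{lem:toinst}
From a network over $\cG(\Gamma)$ one can construct in polynomial time a short $\Gamma$-instance such that solutions and stable matchings can be converted into each other in polynomial time.
The same holds for networks over $\cG(\Gamma)\cup\{\Test_0\}$ and stable matchings that assign every resident.
\end{lemma}

\begin{proof}
By inserting an OR with the constant 0, we may assume that no wire joins a node to itself.
All ordinary hospitals below have capacity one.

For each wire $w$ create a hospital $[w]$.
It ranks at most two residents: first a \emph{sender}, who lists $[w]$ last, and then a \emph{receiver}, who lists $[w]$ first.
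The value of $w$ is defined to be 1 when a sender is assigned to $[w]$.
The hospital $[w]$ is in no blocking pair exactly when its sender, if any, is assigned somewhere, and its receiver, if any, is at $[w]$ whenever $w=0$.
The constant 1 is a sender who lists only $[w]$.
The constant 0 has no sender, and a sink has no receiver.

For a comparator with input wires $x,y$, AND wire $p$ and OR wire $q$, create residents $a,b,c$ and a hospital $h$:
\[
a:\ [x]\ h\qquad b:\ [y]\ h\ [p]\qquad c:\ h\ [q]\qquad\qquad h:\ a\ b\ c.
\]
Resident $a$ competes for $h$ if $x=1$, resident $b$ competes if $y=1$, and $c$ always competes.
Stability means that the best competitor gets $h$ and the others take their last entries.
This gives $p=x\wedge y$ and $q=x\vee y$.

For a node labelled by the gate of a rule, create a region with that rule.
Consider a slot $i$ with positions $p_1,\dots,p_m$, input wires $u_1,\dots,u_m$ and output wires $v_1,\dots,v_m$.
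Put $h_1=[u_1]$ and $h_{m+1}=[v_m]$.
The slot belongs to a new resident
\[
r:\ h_1\ p_1\ h_2\ p_2\ \cdots\ h_m\ p_m\ h_{m+1}.
\]
For $2\le j\le m$, add the agents
\[
a_j:\ [u_j]\ h_j\qquad c_j:\ h_j\ [v_{j-1}]\qquad\qquad h_j:\ a_j\ r\ c_j.
\]
In a stable matching, $a_j$ is at $h_j$ exactly when $u_j=1$, and $c_j$ is at $[v_{j-1}]$ exactly when $h_j$ holds $a_j$ or $r$.
With $u_{m+1}=0$, it follows that
\[
v_j=u_{j+1}\vee\mathbf{1}\{r\text{ is at }h_{j+1}\}\qquad(1\le j\le m).
\]
Let $\lambda$ be the number of leading ones of $u$.
The hospitals $h_1,\dots,h_\lambda$ hold residents whom they prefer to $r$, while $h_{\lambda+1}$ does not.
So either $r$ holds a position $\ell_i\le\lambda$ and $i\in Y$, or $r$ is at $h_{\lambda+1}$, in which case $\ell_i=\lambda$ and $i\notin Y$.
The state of the region is therefore a witness, and~\eqref{eq:gate} holds.

Conversely, given a solution, choose a witness at each region.
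Put $r$ at $p_{\ell_i}$ if $i\in Y$ and at $h_{\lambda+1}$ otherwise, and place all other residents as described above.
Each region is in its witness state.
Each ordinary hospital that a resident prefers to his or her assignment holds a better resident.
Hence the matching is stable.

Every resident created so far is ranked first by the last hospital on his or her list, and so is assigned in every stable matching.
To represent $\Test_0$ on a wire $w$, add a receiver who lists only $[w]$.
This resident affects nobody else and is assigned exactly when $w=0$.
\end{proof}

\section{Complexity of Networks}

In this section $\cG$ is a finite set of gates.
By Lemma~\ref{lem:basic}(i), we may assume that it contains the basic gates.

\subsection{Polynomial-time Algorithm for (T1) and (T2)}

\begin{lemma}\label{lem:mono}
Under (T1), one can find a least solution of a network, or report that it has no solution, in polynomial time.
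Under (T2), the same holds for a greatest solution.
\end{lemma}

\begin{proof}
Assume (T1), and let $z^0$ give all wires the value 0.
If some node has no output for its input under $z^t$, report that there is no solution.
Otherwise let $z^{t+1}$ consist of the least outputs of all nodes.

By (T1) and induction, $z^t\le z^{t+1}$.
Also by (T1), if $s$ is a solution and $z^t\le s$, then $z^{t+1}$ is defined and $z^{t+1}\le s$.
So a negative report is correct.
If there is no such report, the sequence becomes constant after at most as many steps as there are wires, and its limit is the least solution.
The case (T2) is symmetric.
\end{proof}

\subsection{Polynomial-time Algorithm for (T3), (T4) and (T5)}

Two difficulties arise here.
First, the gates need not be closed under any of the three operations, as the comparator shows.
Second, a nonexpansive gate need not extend to a total nonexpansive function, so the algorithms of~\cite{Fed92,Fed95} do not apply.
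For example, if the four unit vectors of length four are mapped to $000,011,101,110$, then no image for the zero vector is possible.

Our algorithm first discards the tuples that no fractional solution uses.
We show that what remains is closed under the relevant operation.

\begin{lemma}\label{lem:lp}
Under (T3), (T4) or (T5), one can find a solution of a network, or report that it has none, in polynomial time.
Moreover, each sink receives the same value in all solutions.
\end{lemma}

\begin{proof}
A \emph{fractional solution} gives each node $g$ a probability distribution $\mu_g$ on the tuples of its gate, such that the two ends of each wire $w$ have the same probability $p_w$ of being 1.
These are linear constraints, and every solution is a fractional solution.
The algorithm is as follows.
\begin{enumerate}
\item If there is no fractional solution, report that there is no solution.
\item By linear programming, compute for each node $g$ the set $T_g$ of tuples that have positive probability in some fractional solution.
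\item Solve the Boolean system that requires each node $g$ to see a tuple of $T_g$.
\end{enumerate}
The system in Step 3 has the same solutions as the network.
Let $f$ be $\wedge$, $\vee$ or $\maj$, according to the condition that holds.
It suffices to show that every $T_g$ is closed under $f$.

By averaging, there is a fractional solution $\mu$ in which each $\mu_g$ has support $T_g$.
At every node draw two independent tuples $(x,y)$ and $(x',y')$ from $\mu_g$.
At either end of a wire $w$, the two samples differ with probability $2p_w(1-p_w)$.
Hence
\[
\sum_g\mathbb{E}\bigl[\dist(x,x')-\dist(y,y')\bigr]=0.
\]
The quantity in brackets is never negative, so \emph{any two tuples of $T_g$ are tight}.
In particular, $T_g$ is a singleton when $g$ is a sink, which proves the last assertion of the lemma.

Next draw three independent tuples at every node.
At either end of $w$, exactly one of them has value 1 with probability $3p_w(1-p_w)^2$.
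So the expected skews also sum to zero.
If the tight triples of $\cG$ include both positive and negative skews, all of them are closable.
Otherwise no cancellation is possible, and every triple from every $T_g$ has skew zero.
In both cases, \emph{any three tuples of $T_g$ form a closable tight triple}.

It follows that $f$, applied to tuples of $T_g$, gives a tuple of the gate of $g$.
Let $\nu_g$ be the distribution of $f$ applied to independent samples from $\mu_g$.
Under $\nu$, the probability of a 1 at either end of $w$ is the same function of $p_w$.
So $\nu$ is a fractional solution, and the support of $\nu_g$ lies in $T_g$.
This says precisely that $T_g$ is closed under $f$.
\end{proof}

\subsection{Test Gates and Choice Gates}

We turn to hardness.
The first lemma generalizes the terminal gadgets of~\cite{HM21}, which use $G_2$ to rule out one assignment of a resident.

\begin{lemma}\label{lem:test}
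If some network over $\cG$ has no solution, then $\Test_0$ or $\Test_1$ is realizable.
\end{lemma}

\begin{proof}
In each wire $w$ of that network insert the switch $z\mapsto(z\wedge c_w)\vee c'_w$, where $c_w$ and $c'_w$ are open inputs.
If $(c_w,c'_w)=(1,0)$ for all $w$, there is no solution.
If all $c_w$ are 0, the values $c'_w$ can give each node the input of one of its tuples, and then there is a solution.
So two settings of the open inputs differ in one coordinate, and exactly one of them admits a solution.
Fix the other coordinates by constants.
\end{proof}

We will use the following construction, which we call \emph{wiring by patterns}.
Take some unconnected nodes, and give each a sequence of $k$ tuples of its gate.
The \emph{pattern} of a port is the sequence of its $k$ values.
The \emph{surplus} of a pattern is the number of outputs with that pattern minus the number of inputs with it.
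Suppose that every non-constant pattern has nonnegative surplus.
Join each input with a non-constant pattern to its own output with the same pattern.
Feed the other inputs by constants, and send the remaining outputs to sinks.
For each $i\le k$, the resulting network has a solution in which every given node sees its $i$th tuple.

In particular, let $t=(x,y)$ and $t'=(x',y')$ be tuples of one gate, and take two nodes with sequences $(t,t')$ and $(t',t)$.
Then the patterns $01$ and $10$ both have surplus
\begin{equation}\label{eq:surplus}
\dist(y,y')-\dist(x,x').
\end{equation}

A \emph{choice gate} has no inputs and two outputs, and contains $01$ and $10$ but not $00$.

\begin{lemma}\label{lem:choice}
Suppose that $\Test_0$ is realizable and (T1) fails.
Then a choice gate is realizable, or else $\Test_1$ is realizable and all gates of $\cG$ are nonexpansive.
\end{lemma}

\begin{proof}
Take $G$, $(x',y')\in G$ and $x\le x'$ that violate (T1).

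Suppose first that some element of $G(x)$ is at most $y'$.
Then $G(x)$ is nonempty and has no least element, so it has distinct minimal elements $y$ and $z$.
Feed $x$ to $G$.
Apply $\Test_0$ to the outputs where $y$ and $z$ are both 0, and send those where both are 1 to sinks.
Let $a$ be the OR of the outputs where only $y$ is 1, and let $b$ be the OR of those where only $z$ is 1.
The tuples $y$ and $z$ give $(a,b)=10$ and $01$.
The value $00$ would give an element of $G(x)$ that is at most $y\wedge z$, contradicting minimality.
So we have a choice gate.

Suppose next that no element of $G(x)$ is at most $y'$.
Apply $\Test_0$ to the outputs where $y'$ is 0, and send the others to sinks.
This gadget has a solution for input $x'$ but not for $x$.
Along an increasing path from $x$ to $x'$, some change of one bit from 0 to 1 turns an input without a solution into one with a solution.
Fixing the other bits realizes $\Test_1$.

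It remains to obtain a choice gate from $\Test_1$ and a gate that is not nonexpansive.
Choose two tuples for which~\eqref{eq:surplus} is positive and wire by patterns, but leave one spare output with pattern $01$ open.
This gadget has no input, and its output can be either 0 or 1.
Feed four copies into two comparators, with AND outputs $p_1,p_2$ and OR outputs $q_1,q_2$.
Apply $\Test_1$ to $p_1\vee p_2$.
Then $(q_1,q_2)$ can be $10$ or $01$, but not $00$, because $p_i\le q_i$.
\end{proof}

\subsection{NP-hardness with a Choice Gate}

\begin{lemma}\label{lem:hard1}
If $\Test_0$ and a choice gate are realizable, then $\Net(\cG)$ is NP-hard.
\end{lemma}

\begin{proof}
We reduce from \textsc{PPN-3-SAT}.
For each variable take three choice gates, with outputs $(a_1,p_1)$, $(a_2,p_2)$ and $(a_3,n)$, and apply $\Test_0$ to $(a_1\vee a_2)\wedge a_3$.
The wires $p_1,p_2$ stand for the positive occurrences, and $n$ for the negative one.
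For each clause, apply $\Test_0$ to the AND of the wires of its occurrences.

Given a satisfying assignment, set $(p_1,p_2,n)=001$ for a true variable and $110$ for a false one, and let $(a_1,a_2,a_3)$ be the complementary vector.
The wire of every true literal has value 0, so all tests are passed.

Given a solution, make a variable true exactly when $n=1$.
If $p_i=0$, then $a_i=1$, so $a_3=0$ and $n=1$.
Hence every occurrence whose wire has value 0 is a true literal, and each clause has such an occurrence.
\end{proof}

\subsection{NP-hardness for Nonexpansive Gates}

A nonexpansive gadget can neither guess an output nor copy an input.
We instead store each value on a closed cycle of wires, which passes through all constraints on that value.
The difficulty is that one constraint might change the value and another might change it back.
A counting argument will exclude this.

For $\alpha\in\{0,1\}^k$, an \emph{$\alpha$-filter} is a nonexpansive gate $P$ with $k$ inputs and $k$ outputs such that $(\alpha,\alpha)\notin P$, and $(z,z)\in P$ whenever $\dist(z,\alpha)=1$.
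It is \emph{full} if $(z,z)\in P$ for all $z\ne\alpha$.

\begin{lemma}\label{lem:filter}
Suppose that all gates of $\cG$ are nonexpansive, both test gates are realizable, and (T3), (T4) and (T5) fail.
Then an $\alpha$-filter is realizable for some $\alpha\in\{0,1\}^3$, and a full $\beta$-filter is realizable for every $\beta\in\{0,1\}^2$.
\end{lemma}

\begin{proof}
We first show that, for each $f\in\{\wedge,\vee,\maj\}$, some network has solutions $s_1,\dots,s_k$ such that $s=f(s_1,\dots,s_k)$ is not a solution.
Here $k$ is the arity of $f$.

For $\wedge$ and $\vee$, take a tight pair that violates (T3) or (T4).
The surplus~\eqref{eq:surplus} is zero, so we can wire by patterns.
For $\maj$, take a closable tight triple that violates (T5), and let $\sigma$ be its skew.
Form a group of three nodes whose sequences are the three cyclic shifts of this triple.
Each pattern with one 1 has surplus $\sigma$.
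By Lemma~\ref{lem:basic}(iii), each pattern with two ones has surplus $-\sigma$.
If $\sigma\ne0$, there is a tight triple whose skew $\sigma'$ has the opposite sign.
In that case take $|\sigma'|$ groups for the first triple and $|\sigma|$ groups for the second.
All non-constant patterns now have surplus zero, and we wire by patterns.
In each case, $s$ fails at a node that carries the violating tuples.

Next we extract a filter.
Let $U$ be a minimal set of wires on which no solution agrees with $s$.
By minimality, for each $w\in U$ some solution agrees with $s$ on $U\setminus\{w\}$, and this solution differs from $s$ at $w$.
Each $s_i$ differs from $s$ at some $w_i\in U$.
For all three operations, at most one $s_i$ differs from $s$ at any wire, so $w_1,\dots,w_k$ are distinct.

Fix each other wire $w\in U$ to $s(w)$, by sending it into $\Test_{s(w)}$ and feeding its former target by the constant $s(w)$.
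Then cut $w_1,\dots,w_k$, leaving their ends open.
By Lemma~\ref{lem:basic}(ii), the gadget is an $\alpha$-filter for $\alpha=(s(w_1),\dots,s(w_k))$.
For $\maj$ this is the required filter.
For $\wedge$ we have $\alpha=00$, and for $\vee$ we have $\alpha=11$.

It remains to obtain full filters.
The comparator is a full $10$-filter, and exchanging the two coordinates gives a full $01$-filter.
Let $P$ be a $00$-filter that is not full.
An output of $P$ for input $00$ or $11$ is within distance one of both $01$ and $10$, so it is $00$ or $11$.
As $P$ contains neither $(00,00)$ nor $(11,11)$, there are two cases.
\begin{description}
\item[$P$ contains $(00,11)$ or $(11,00)$.]
Fix the first input to 0 or to 1, respectively, and send the second output to a sink.
The first output is then the negation of the second input.
Negating the first input and the first output of a comparator gives $(x,y)\mapsto(x\vee\bar y,\bar x\vee y)$, which is a full $00$-filter.
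\item[$P=\{(01,01),(10,10)\}$.]
Let $x$ pass through the first coordinate of $P$.
Send the second output $z$ of $P$ and a new input $y$ to a comparator, and return its AND output to the second input of $P$.
The constraints are $z=\bar x$ and $z=z\wedge y$, and the OR output then equals $y$.
So the gadget is the identity on $\{01,10,11\}$, which is a full $00$-filter.
\end{description}
Exchanging 0 and 1 in this argument gives a full $11$-filter.
\end{proof}

\begin{lemma}\label{lem:hard2}
Under the assumptions of Lemma~\ref{lem:filter}, $\Net(\cG)$ is NP-hard.
\end{lemma}

\begin{proof}
We reduce from \textsc{3-SAT}, using the $\alpha$-filter with $\alpha\in\{0,1\}^3$.
Each occurrence of a literal gets a \emph{track}.
On the track of the $i$th literal of a clause, call the value $1-\alpha_i$ \emph{selected}.
For each clause, put an $\alpha$-filter on its three tracks.
For each two occurrences of complementary literals, put a full $\beta$-filter on their tracks, where $\beta$ is the pair of their selected values.
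Finally, join the filters on each track into a cycle, in any order.

Given a satisfying assignment, choose one true literal in each clause.
Give its track the selected value throughout, and give the other tracks the unselected value.
Every filter then sees a permitted tuple $(z,z)$.

Conversely, take a solution.
Write $+1$ for selected and $-1$ for unselected values.
Each filter contains $(z,z)$ for every $z\in Z$, where
\[
Z=\{(1,-1,-1),(-1,1,-1),(-1,-1,1)\}\quad\text{or}\quad Z=\{(1,-1),(-1,1),(-1,-1)\},
\]
according to its number $k$ of tracks.
In both cases the vectors of $Z$ span $\mathbb{R}^k$, and their sum is $(-1,\dots,-1)$.

Suppose that a filter has input $x$ and output $y$.
For $z\in Z$, nonexpansiveness gives $\dist(y,z)\le\dist(x,z)$, that is, $\langle y-x,z\rangle\ge0$.
Moreover,
\[
\sum_{z\in Z}\langle y-x,z\rangle=\sum_i(x_i-y_i).
\]
Since the tracks are cycles, the right-hand sides add up to zero over all filters.
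Hence every $\langle y-x,z\rangle$ is zero.
As $Z$ spans $\mathbb{R}^k$, we get $y=x$ at every filter.

So each track carries a single value.
The filters now ensure that every clause has a selected literal and that no two selected literals are complementary.
The formula is therefore satisfiable.
\end{proof}

\begin{corollary}\label{cor:net}
If $\cG$ is not tame and some network over $\cG$ has no solution, then $\Net(\cG)$ is NP-hard.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:test} and~\ref{lem:basic}(iv), we may assume that $\Test_0$ is realizable.
Since (T1) fails, Lemma~\ref{lem:choice} applies.
Use Lemma~\ref{lem:hard1} in its first case and Lemma~\ref{lem:hard2} in its second.
\end{proof}

\section{HR with Regional Rules}

\subsection{Dichotomies for Existence and Maximum Size}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of rules.
If $\Gamma$ is tame, one can find a stable matching of a $\Gamma$-instance, or report that there is none, in polynomial time.
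If $\Gamma$ is not tame, then either every $\Gamma$-instance has a stable matching, or $\Stable(\Gamma)$ is NP-complete, even for short instances.
In particular, $\Stable(\Gamma)$ is in P or NP-complete.
\end{theorem}

\begin{proof}
The first assertion follows from Lemmas~\ref{lem:tonet}, \ref{lem:mono} and~\ref{lem:lp}.
Stability can be checked in polynomial time, so the problem is in NP.
If some instance has no stable matching, Lemma~\ref{lem:tonet} gives a network over $\cG(\Gamma)$ with no solution.
If $\Gamma$ is also not tame, Corollary~\ref{cor:net} and Lemma~\ref{lem:toinst} give NP-hardness.
\end{proof}

\begin{theorem}\label{thm:max}
Let $\Gamma$ be a finite set of rules.
If $\Gamma$ satisfies (T1), (T3), (T4) or (T5), then $\MaxStable(\Gamma)$ is solvable in polynomial time.
Otherwise, it is NP-complete to decide whether a short $\Gamma$-instance has a stable matching that assigns every resident.
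\end{theorem}

\begin{proof}
In the network of Lemma~\ref{lem:tonet}, we must minimize the number of designated sinks that receive 1.
Under (T1), the least solution does so.
Under (T3), (T4) or (T5), every solution does so, by Lemma~\ref{lem:lp}.

Otherwise $\cG(\Gamma)\cup\{\Test_0\}$ is not tame, by Lemma~\ref{lem:basic}(i).
Feeding the constant 1 to $\Test_0$ gives a network with no solution.
Apply Corollary~\ref{cor:net} and the second part of Lemma~\ref{lem:toinst}.
\end{proof}

The following special case is often enough in applications.
Say that a rule has a \emph{tie} if, at some $\lambda$, at least two sets are possible and no possible set contains another.

\begin{corollary}\label{cor:tie}
If a finite set $\Gamma$ contains a rule with a tie, then $\MaxStable(\Gamma)$ is NP-hard.
If, in addition, some $\Gamma$-instance has no stable matching, then $\Stable(\Gamma)$ is NP-complete.
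\end{corollary}

\begin{proof}
Let $G$ be the gate of the rule, and fix $u$ with $\lambda(u)=\lambda$.
By~\eqref{eq:gate}, $G(u)$ has at least two elements, and they are pairwise incomparable.
So $G(u)$ has no least and no greatest element, and $G$ is not nonexpansive.
\end{proof}

\subsection{PPAD-completeness under Guaranteed Existence}

\begin{theorem}\label{thm:ppad}
There is a rule with six slots, each with one position, such that every instance over this rule has a stable matching and finding one is PPAD-complete.
\end{theorem}

\begin{proof}
Call the pairs $01$ and $10$ \emph{pure}.
Let $\Pi$ be the gate with one input pair and two output pairs, defined as follows.
If the input is pure, both output pairs equal it.
Otherwise, at least one output pair is pure.

In our rule, slots 1 and 2 are accepted whenever they apply.
For an application vector $u$, the rejection vector of slots $3,\dots,6$ may be $(u_3,\dots,u_6)\wedge y$ for any $y\in\Pi(u_1,u_2)$.
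Property (W) holds, since the same $y$ serves after a rejected applicant withdraws.
The gate of this rule and $\Pi$ realize each other with the help of basic gates.
By Lemmas~\ref{lem:tonet} and~\ref{lem:toinst}, it suffices to consider networks over $\{\Pi\}$.

We first prove existence.
Give each wire a real value in $[0,1]$, and each $\Pi$-node an extra value $s\in[-1,1]$.
Define a continuous map that updates all these values at once.
Constants give their values, and comparators give the minimum and the maximum of their inputs.
A $\Pi$-node with input $(a,b)$ replaces $s$ by $\max(-1,\min(1,s+a-b))$ and gives the outputs
\[
\bigl(\min(a,s^+),\ \max(b,1-s^+)\bigr),\qquad\bigl(\max(a,1-s^-),\ \min(b,s^-)\bigr),
\]
where $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.
By Brouwer's theorem, the map has a fixed point.

Round a wire to 1 if its value exceeds $1/2$, and to 0 otherwise.
This satisfies the basic gates.
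At a $\Pi$-node, $s^+=0$ or $s^-=0$, so one output pair is pure.
If the input rounds to $10$, then $a>b$, so $s=1$ and the outputs are $(a,b)$ and $(1,0)$.
If it rounds to $01$, then $s=-1$ and the outputs are $(0,1)$ and $(a,b)$.
Hence we have a solution.
The map is given by a circuit using addition, subtraction, minimum, maximum and rational constants.
Finding an exact fixed point of such a map is in PPAD~\cite{EY10}.

For hardness we reduce from \textsc{Pure-Circuit}.
Represent each variable by a pair of wires, reading $10$ as 1, $01$ as 0, and the other pairs as $\bot$.
Then $\Pi$ implements PURIFY, and $((a,b),(a',b'))\mapsto(b\wedge b',a\vee a')$ implements NOR.
Distribute a variable that is read several times by a tree of $\Pi$-nodes, and send unread wires to sinks.
The tree copies 0 and 1 exactly.
It may turn $\bot$ into 0 or 1, but a satisfied constraint remains satisfied when an input is replaced by $\bot$.
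So every solution of the network solves the \textsc{Pure-Circuit} instance.
\end{proof}

\section{HRRC with Disjoint Regions}

We return to the setting of Example~\ref{ex:hrrc}.
For a region $E$, form a digraph on the acceptable pairs $(r,h)$ with $h\in E$.
It has an arc from one pair to another if they share an agent who prefers the second.
A \emph{preference cycle} of $E$ is a directed cycle in this digraph.
Cycles that use hospitals outside $E$ are not counted.

\subsection{Polynomial-time Algorithm for Regions without Preference Cycles}

The algorithm below is the known form of deferred acceptance for nested quotas~\cite{AIM07,BFIM10}.
What we add is the choice of the order, which makes its output strongly stable.
The theorem covers the cases of~\cite{HM21} in which existence is guaranteed for disjoint regions, including the $(2\times2)$-free case, because there the acceptable pairs of each region form a forest.

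\begin{theorem}\label{thm:acyclic}
If no region of an HRRCDR instance has a preference cycle, then a strongly stable matching exists and can be found in polynomial time.
\end{theorem}

\begin{proof}
Treat a hospital $h$ in no region as a region by itself, with cap $q(h)$.
For each region $E$, topological sorting gives a linear order $>_E$ on its acceptable pairs that agrees with the preferences of all agents.

While some unassigned resident $r$ has an untried hospital, add the pair $(r,h)$ for the best such $h$, and let $E$ be the region of $h$.
If $h$ exceeds its capacity, reject its worst pair.
Otherwise, if $E$ exceeds its cap, reject the lowest pair of $E$ under $>_E$.
Each pair is added at most once, and the final matching $M$ respects all capacities and caps.

We claim that, once $(r,h)$ has been rejected, one of the following holds at the end of every step:
\begin{itemize}
\item[(a)] $h$ is full, and all its pairs are above $(r,h)$;
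\item[(b)] $E$ is full, and all its pairs are above $(r,h)$.
\end{itemize}
One of them holds immediately after the rejection.
Statement (b) persists, since a full region loses a pair only in exchange for a higher one.
Statement (a) persists unless a pair of $h$ is rejected as the lowest pair of $E$, and then (b) holds.
This proves the claim.

Let $(r,h)$ block $M$.
This pair has been rejected and (a) is false, so (b) holds.
Thus $h$ prefers all its residents to $r$.
Also, $r$ is not assigned in $E$, since the pair $(r,M(r))$ would be below $(r,h)$.
As $E$ is full, moving $r$ to $h$ violates its cap.
So the blocking pair is not strong.
\end{proof}

\subsection{NP-completeness for Regions with Preference Cycles}

The \emph{type} of a region consists of its hospitals, their capacities and lists, its cap, and the lists of their acceptable residents restricted to the region, up to renaming.
A class $\cC$ of types, possibly infinite, is \emph{closed} if it is closed under deleting agents, deleting acceptable pairs, and lowering capacities and caps to positive values.

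\begin{theorem}\label{thm:cyclic}
Let $\cC$ be a closed class that contains a type with a preference cycle.
Consider HRRCDR instances whose regions have types in $\cC$, with hospitals outside the regions allowed.
It is NP-complete to decide whether such an instance has a strongly stable matching.
\end{theorem}

\begin{proof}
Strong stability can be checked in polynomial time.
For hardness, take a shortest preference cycle in a type of $\cC$.
Two non-consecutive pairs on it share no agent, since an arc between them in either direction would give a shorter cycle.
Three consecutive pairs cannot share an agent, by transitivity.
So its pairs form a simple cycle in the acceptability graph.

Delete everything else, and lower the capacities and the cap to one.
For some $k\ge2$, this gives the following type $G_k\in\cC$, with indices modulo $k$:
\[
r_i:\ h_i\ h_{i+1}\qquad\qquad h_i:\ r_{i-1}\ r_i\qquad\qquad c(\{h_1,\dots,h_k\})=1.
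\]
For $k=2$ it is the instance of Kamada and Kojima.

By itself, $G_k$ has no strongly stable matching.
The empty matching is strongly blocked by every pair, and a single pair is strongly blocked by its successor on the cycle.
At $\lambda=(1,1,0,\dots,0)$, the possible sets are exactly $\{1\}$ and $\{2\}$, so the rule of $G_k$ has a tie.
By Corollary~\ref{cor:tie}, the problem is NP-hard even if every region has type $G_k$.
\end{proof}

For classes that are not closed, preference cycles do not determine the complexity, and Theorem~\ref{thm:main} gives further tractable cases.

\begin{example}
Consider the following type, with unit capacities and cap two.
\[
\begin{array}{l@{\qquad\qquad}l}
r_1:\ h_1\ h_2 & h_1:\ r_3\ r_2\ r_1\\
r_2:\ h_1 & h_2:\ r_1\ r_3\\
r_3:\ h_2\ h_3\ h_1 & h_3:\ r_3
\end{array}
\]
The lists of $r_1,r_3,h_1,h_2$ contain those of $G_2$.
Checking the matchings of size at most two shows that no set is possible at $\lambda=(2,1,3)$, so this region by itself is unsolvable.
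At every other $\lambda$, exactly one set is possible.
It contains all applicants, except that $r_1$ is rejected when $(\lambda_1,\lambda_2)=(1,1)$, and $r_3$ is rejected when $(\lambda_1,\lambda_2)=(2,1)$.
The gate is therefore undefined only at the all-ones input, and elsewhere it is given by $v_{1,2}=v_{2,1}=0$ and
\[
v_{1,1}=u_{1,2}\vee(u_{1,1}\wedge u_{2,1}),\qquad
v_{3,j}=u_{3,j+1}\vee(u_{1,1}\wedge u_{1,2}\wedge u_{2,1}\wedge u_{3,1}\wedge\dots\wedge u_{3,j}).
\]
These functions are monotone, so (T1) holds.
With arbitrary ordinary hospitals, existence of a strongly stable matching is thus in P when all regions have this type, although it is NP-complete when all have the smaller type $G_2$.
\end{example}

\end{document}
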